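# Cross-validation and conditioning on the design under ergodic conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that leave-one-out cross-validation selects an asymptotically optimal partitioning estimate from stationary ergodic data with conditional densities and martingale difference errors. Neither mixing nor a rate in the ergodic theorem is needed, and the error has the same rate and constant as for independent data. We also show that the unordered sample obeys every exponential inequality of fixed design regression, up to a factor $\exp(Cn^{d/(2\beta+d)})$, where $\beta$ is the smoothness of the conditional densities. This extends cross-validation to linear smoothers with arbitrary symmetric dependence on the design. The exponent is sharp, both in the inequality and for cross-validation. An application to Markov prediction is given.

*2020 Mathematics subject classification*: primary 62G08; secondary 60E15, 60G10, 62M10.

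*Keywords and phrases*: Cross-validation, ergodic processes, exponential inequality, feedback, martingale difference, partitioning estimate, prediction.

## 1. Introduction

Consider a strictly stationary sequence $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, in $\mathbb R^d\times\mathbb R$. We wish to estimate $\Psi(x)=\mathrm E(Y_1\mid X_1=x)$ on $\Delta=[0,1]^d$ from $Z_1,\dots,Z_n$. Fix an integer $q\ge0$, cut $\Delta$ into $m^d$ equal cubes, and let $V_m$ be the space of functions which are polynomials of degree at most $q$ on each cube. The partitioning estimate $\Psi_{n,m}$ is the least squares fit in $V_m$. For $q=0$ it averages the responses in each cell. Cross-validation chooses the value $\hat m$ which minimizes

$$
CV_n(m)=\sum_{i\le n,\ X_i\in\Delta}\big(Y_i-\Psi^{(-i)}_{n,m}(X_i)\big)^2
$$

over $\mathcal M_n=\{m\ge1: m^d\le n/(\log n)^3\}$. Here $\Psi^{(-i)}_{n,m}$ is computed without $Z_i$. Ties are broken in any measurable way.

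The asymptotic optimality of cross-validation is classical for independent data: see Härdle and Marron [12], Li [19] and Andrews [1]. Hart and Vieu [14] and Härdle and Vieu [13] extended it to mixing sequences, and Bandi *et al.* [2] to recurrent Markov chains. Baraud *et al.* [3] treated penalized selection under absolute regularity.

Less is known under ergodic conditions. Laïb [17] proved that the partitioning estimate is uniformly consistent when the errors are martingale differences and the averaged conditional densities converge uniformly. His Remarks 6–8 name three things missing from this setting: exponential inequalities like those for independent data, a basis for optimal data-driven smoothing, and rates. Rates for prescribed smoothing parameters were later obtained by martingale methods (Laïb and Louani [18]; see also Chen and Christensen [6]). Delattre and Gaïffas [8] obtained pointwise adaptive rates by Lepski's method. To our knowledge, the asymptotic optimality of a selection rule has remained open.

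We address all three points. Theorem 1 shows that, under dependence conditions of the type used in [17], $\hat m$ is asymptotically optimal and attains the exact first order risk of the independent case.

For independent data one passes to general smoothers by conditioning on the design. This is not legitimate for time series, because later regressors carry information on earlier errors. Theorem 2 determines the cost of doing so nevertheless. Outside one event of small probability, *every* permutation invariant event has probability at most $\exp(Cn^{d/(2\beta+d)})$ times its largest fixed design probability. The exponent involves the smoothness $\beta$ of the conditional densities, but not the length of the memory.

Theorem 3 deduces an oracle inequality for cross-validation among design dependent smoothers. Theorem 4 shows that the exponent cannot be reduced in either result. For cell averages and smooth $\Psi$ there is a threshold at $\beta=1$. Above it, design dependent partitions can safely be added to the cubic ones. Below it, a single such partition can destroy optimality.

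The following example shows the scope of the assumptions. Let

$$
X_i=\zeta_i+F(e_{i-1},e_{i-2},\dots)+\eta_i,\qquad Y_i=\Psi(X_i)+e_i. \tag{1.1}
$$

Here $(e_i)$ and $(\eta_i)$ are independent standard Gaussian white noises, $(\zeta_i)$ is any stationary ergodic sequence independent of them, and $F$ is any measurable function. The conditional densities of $X_i$ are mixtures of Gaussian densities, so our dependence conditions hold for every $\beta$. Yet the feedback is arbitrary, the process need not be mixing, and its ergodic averages may converge arbitrarily slowly.

The results closest to Theorem 2 compare unordered samples with independent ones. They are due to de Bernardini *et al.* [4], for Markov chains whose transitions are uniformly close to the invariant law, and to Han and Niles-Weed [11], for independent variables with different laws. Domination by mixtures of product laws is also familiar in finite dimension (Christandl *et al.* [7]). Our proof borrows the sequential ordering argument of Radhakrishnan [21], with weights suggested by the soft local times of Popov and Teixeira [20].

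Section 2 contains the assumptions and Section 3 the preliminary results. Theorems 1 and 2 are proved in Section 4. General smoothers are treated in Section 5 and Markov prediction in Section 6. Two proofs are deferred to the appendices.

## 2. Notation, definitions and assumptions

Let $\mu$ be the law of $X_1$, and put

$$
e_i=Y_i-\Psi(X_i),\qquad \mathcal F_i=\sigma(Z_j,\ j\le i),\qquad \mathcal G_i=\sigma(X_i,\mathcal F_{i-1}).
$$

We write $\|\cdot\|$ for the sup-norm and $\|\cdot\|_\mu$ for the norm of $L^2(\Delta,\mu)$. The Hölder norm $\|\cdot\|_{(\beta)}$ on $\Delta$ controls the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$.

The vectors $y=(Y_i)$, $e=(e_i)$ and $\psi=(\Psi(X_i))$ are indexed by the $i\le n$ with $X_i\in\Delta$. The Euclidean norm is $|\cdot|$. Functions defined on $\Delta$ are extended by zero. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $m$.

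Theorem 1 uses the following assumptions.

**(A1)** The sequence $(Z_i)$ is stationary and ergodic.

**(A2)** For some $\ell\ge1$, $X_i$ has a conditional density $f_i$ given $\mathcal F_{i-\ell}$. The density $f$ of $X_1$ is continuous and positive on $\Delta$, and

$$
\theta_n=\sup_{x\in\Delta}\Big|\frac1{nf(x)}\sum_{i=1}^nf_i(x)-1\Big|\longrightarrow0\quad\text{almost surely.}
$$

**(A3)** $\mathrm E(e_i\mid\mathcal G_i)=0$ and $\mathrm E(e_1^2I\{X_1\in\Delta\})>0$. For some $\gamma>2$, $\mathrm E(|e_i|^\gamma\mid\mathcal G_i)\le C$ on $\{X_i\in\Delta\}$.

**(A4)** On $\Delta$, $\Psi$ is bounded and is not almost everywhere equal to a member of any $V_m$.

Conditional densities at a lag $\ell$ were used by Györfi *et al.* [10]. By Mourier's theorem, averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely to the mean [16, Section 4.2]. The convergence in (A2) is therefore automatic when $f_1$ is continuous on $\Delta$ and $\mathrm E\sup_\Delta f_1<\infty$.

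Theorem 2 uses (A1) and the first two of the next assumptions. Theorem 3 also uses the third.

**(A5)** (A2) holds with $\ell=1$, and $\mathrm E\|f_1\|_{(\beta)}<\infty$ for some $\beta>0$.

**(A6)** The conditional law of $Y_i$ given $\mathcal G_i$ is $Q(X_i,\cdot)$ for a fixed kernel $Q$.

**(A7)** For $x\in\Delta$, $Q(x,\cdot)$ has variance $\sigma^2(x)\ge c$, and $\int e^{c(t-\Psi(x))^2}Q(x,dt)\le2$.

Under (A5) we set

$$
\kappa_n=n^{d/(2\beta+d)}.
$$

DEFINITION. Let $E=(\Delta\times\mathbb R)\cup\{\partial\}$, where $\partial$ is an extra point. Put $W_i=Z_i$ if $X_i\in\Delta$ and $W_i=\partial$ otherwise, and let $\pi$ be the law of $W_1$. A measurable set $B\subset E^n$ is *symmetric* if it is invariant under permutations of the coordinates. For $\mathbf x\in(\Delta\cup\{\partial\})^n$, the *fixed design law* $Q_{\mathbf x}$ is the product law on $E^n$ whose $i$th factor is $\delta_{x_i}\otimes Q(x_i,\cdot)$, or $\delta_\partial$ if $x_i=\partial$.

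We consider the two losses

$$
A_n(m)=\sum_{i\le n,\ X_i\in\Delta}\big(\Psi_{n,m}(X_i)-\Psi(X_i)\big)^2,\qquad I_n(m)=n\|\Psi_{n,m}-\Psi\|_\mu^2 .
$$

Choose an orthonormal basis $\phi=(\phi_k)$ of $V_m$ in $L^2(\Delta,\mu)$, each element being supported by one cell, and put $\Phi_m=\sum_k\phi_k^2$. The density $f$ is bounded above and below on $\Delta$, and all norms on polynomials of degree at most $q$ are equivalent. Hence $cm^d\le\Phi_m\le Cm^d$ on $\Delta$.

Let $b_m$ be $\Psi$ minus its orthogonal projection on $V_m$, so that $\|b_m\|\le C$ under (A4). Define

$$
v_m=\mathrm E\big(e_1^2\Phi_m(X_1)\big),\qquad R_n(m)=n\|b_m\|_\mu^2+v_m .
$$

Thus $R_n(m)/n$ is the usual first order risk for independent observations. It depends only on the law of $Z_1$. Under (A2)–(A4) we have $R_n(m)\ge cm^d$, and $R_n(m)\to\infty$ for each fixed $m$. By dominated convergence,

$$
\tau_n=\sum_{m\ge1}R_n(m)^{-\gamma/2}\longrightarrow0. \tag{2.1}
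$$

## 3. Some preliminary results

Write $R=R_n(m)$ and $b=(b_m(X_i))$, and put

$$
\Gamma=\frac1n\sum_{i=1}^n\phi(X_i)\phi(X_i)^{\top},\qquad T=\frac1{\sqrt n}\sum_{i=1}^nb_m(X_i)\phi(X_i),\qquad S=\frac1{\sqrt n}\sum_{i=1}^ne_i\phi(X_i).
$$

In Propositions 1 and 2 and in the proof of Theorem 1, the symbols $o(1)$ and $o(R)$ are understood in probability, uniformly over $m\in\mathcal M_n$.

PROPOSITION 1. *Under* (A1)–(A4), *$\Gamma=\mathrm{Id}+o(1)$ in operator norm, and*

$$
|b|^2=n\|b_m\|_\mu^2+o(R),\qquad |T|^2=o(R).
$$

*In particular, every cell $D$ contains $(1+o(1))n\mu(D)$ design points, uniformly in $D$.*

PROOF. Freedman's inequality [9] states that a martingale $M$, started at zero and with increments bounded by $K$, satisfies

$$
\mathrm P\{|M_n|>\sqrt{2vx}+Kx,\ \langle M\rangle_n\le v\}\le2e^{-x}.
$$

Let $u$ be a bounded function on $\Delta$. Along each residue class modulo $\ell$, the variables $u(X_i)-\int uf_i$ are martingale differences. On $\{\theta_n\le1\}$ their conditional variances sum to at most $2n\|u\|_\mu^2$. Hence, on $\{\theta_n\le1\}$ and outside an event of probability $2\ell e^{-x}$,

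$$
\Big|\sum_{i=1}^nu(X_i)-n\int u\,d\mu\Big|\le\theta_nn\int|u|\,d\mu+C\sqrt{nx}\,\|u\|_\mu+Cx\|u\|. \tag{3.1}
$$

Apply (3.1) with $x=4\log n$ to the functions $b_m\phi_k$ and to the products $\phi_k\phi_{k'}$ within a cell, for all $m\in\mathcal M_n$. There are at most $Cn^2$ such functions. The matrix $\Gamma$ is block diagonal with blocks of fixed size, and the entries of $\Gamma-\mathrm{Id}$ are at most $\theta_n+C/\log n$ in absolute value. This proves the assertions on $\Gamma$ and on the counts.

Since $\int b_m\phi_k\,d\mu=0$, the Cauchy–Schwarz inequality on each cell gives

$$
|T|^2\le C\Big(\theta_n^2n\|b_m\|_\mu^2+m^d\|b_m\|_\mu^2\log n+\frac{m^{2d}(\log n)^2}n\Big)\le C\Big(\theta_n^2+\frac1{\log n}\Big)R .
$$

Finally, apply (3.1) to $u=b_m^2$ with $x=R^{1/2}$. The exceptional probabilities sum to at most $C\tau_n$, and the deviation is at most $(\theta_n+CR^{-1/4})R$. This is $o(R)$, because (2.1) implies $\min_mR_n(m)\to\infty$. □

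PROPOSITION 2. *Under* (A1)–(A4),

$$
\langle b,e\rangle=o(R),\qquad \frac1n\sum_{i=1}^ne_i^2\Phi_m(X_i)=v_m+o(R),\qquad |S|^2=v_m+o(R).
$$

PROOF. For martingale differences $\xi_i$ with conditional variances $s_i^2$, the Burkholder–Rosenthal inequality [5, Theorem 21.1] bounds $\mathrm E\max_j|\sum_{i\le j}\xi_i|^\gamma$ by $C\,\mathrm E(\sum s_i^2)^{\gamma/2}+C\sum\mathrm E|\xi_i|^\gamma$. So, if $w_i$ is $\mathcal G_i$-measurable and vanishes when $X_i\notin\Delta$, (A3) gives

$$
\mathrm E\max_{j\le n}\Big|\sum_{i\le j}w_ie_i\Big|^\gamma\le C\,\mathrm E\Big(\sum_{i\le n}w_i^2\Big)^{\gamma/2}. \tag{3.2}
$$

Take first $w_i=b_m(X_i)I\{\sum_{j\le i}b_m(X_j)^2\le2R\}$. By Proposition 1, with probability tending to one all these indicators equal one, for all $m\in\mathcal M_n$. By (3.2) and Markov's inequality, the probability that $|\sum w_ie_i|>\varepsilon R$ for some $m$ is at most $C\varepsilon^{-\gamma}\tau_n$. This proves the first assertion.

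For the second, put $u_m=m^{-d}\Phi_m$, a uniformly bounded family. We need a law of large numbers for $e_i^2u_m(X_i)$, uniformly in $m\le n$. By the ergodic theorem for $(e_i^2-K)^+I\{X_i\in\Delta\}$, it suffices to treat $\xi_{i,m}=\min(e_i^2,K)u_m(X_i)$ for fixed $K$. By (A2),

$$
\mathrm E(\xi_{i,m}\mid\mathcal F_{i-\ell})=\int_\Delta u_m\tilde f_i,
$$

where $0\le\tilde f_i\le Kf_i$ and $(\tilde f_i)$ is a stationary ergodic sequence not depending on $m$. The averages of $\tilde f_i$ converge in $L^1(\Delta)$ by Mourier's theorem. By Freedman's inequality along residue classes, the average of $\xi_{i,m}-\int u_m\tilde f_i$ exceeds a fixed $\varepsilon$ in absolute value with probability exponentially small in $n$. A union bound over $m$ proves the second assertion.

It remains to show that $U=|S|^2-n^{-1}\sum e_i^2\Phi_m(X_i)$ is $o(R)$. Let $\chi_i$ indicate that $X_i\in\Delta$ and that $X_i$ is among the first $C_0n/m^d$ design points in its cell. This variable is $\mathcal G_i$-measurable. For $C_0$ large, Proposition 1 shows that, with probability tending to one, $\chi_i=I\{X_i\in\Delta\}$ for all $i\le n$ and $m\in\mathcal M_n$. On that event,

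$$
U=\frac2n\sum_{i=1}^nw_ie_i,\qquad w_i=\chi_i\sum_k\phi_k(X_i)S_{k,i-1},\qquad S_{k,i}=\sum_{j\le i}\chi_j\phi_k(X_j)e_j .
$$

We have $\sum_i\chi_i\phi_k(X_i)^2\le Cn$. So (3.2) gives $\mathrm E(S_k^*)^\gamma\le Cn^{\gamma/2}$, where $S_k^*=\max_{i\le n}|S_{k,i}|$.

Only boundedly many $\phi_k$ are nonzero at any point, and therefore $\sum_iw_i^2\le Cn\sum_k(S_k^*)^2$. By Minkowski's inequality, the $L^{\gamma/2}$ norm of this sum is at most $Cn^2m^d$. A second use of (3.2) yields

$$
\mathrm E\Big|\frac2n\sum_iw_ie_i\Big|^\gamma\le Cm^{d\gamma/2}\le CR^{\gamma/2}.
$$

Markov's inequality and (2.1) complete the proof. □

The last proposition concerns a general ergodic sequence on a standard Borel space $E$.

PROPOSITION 3. *Let $(W_i)$ be stationary and ergodic with marginal law $\pi$. Suppose that $W_i$ has a conditional $\pi$-density $g_i$ given $(W_j)_{j<i}$, with $\mathrm Eg_1(z)=1$ for all $z$.*

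*Let $\mathcal K=-\mathcal K$ be a convex set of measurable functions bounded by one. Assume that, for some $\alpha>0$ and all $\varepsilon\le1$, it can be covered by $\exp(C\varepsilon^{-\alpha})$ sup-norm balls of radius $\varepsilon$. Suppose that $g_i\in M_i\mathcal K$, where $(M_i)$ is a nonnegative stationary sequence and $\mathrm EM_1<\infty$.*

*Then for each $\eta>0$ there are a constant $C$, numbers $\delta_n\to0$ and events $\Omega_n$ such that, for large $n$, $\mathrm P(\Omega_n)\ge1-\eta$ and*

$$
\mathrm P\big(\{(W_1,\dots,W_n)\in B\}\cap\Omega_n\big)\le\exp\big(Cn^{\alpha/(2+\alpha)}\big)\sup_h\,(h\pi)^{\otimes n}(B)
$$

*for all symmetric $B$. The supremum is over probability densities $h$ in the linear span of $\mathcal K$ with $\|h-1\|\le\delta_n$.*

Proposition 3 is proved in Appendix I.

## 4. Main results and concluding remarks

THEOREM 1. *Under* (A1)–(A4), *each of the ratios*

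$$
\frac{A_n(m)}{R_n(m)},\qquad\frac{I_n(m)}{R_n(m)},\qquad\frac{CV_n(m)-|e|^2}{R_n(m)}
$$

*tends to one in probability, uniformly over $m\in\mathcal M_n$. Consequently, with minima taken over $\mathcal M_n$,*

$$
\frac{A_n(\hat m)}{\min A_n(m)}\to1,\qquad\frac{I_n(\hat m)}{\min I_n(m)}\to1,\qquad\frac{I_n(\hat m)}{\min R_n(m)}\to1 \tag{4.1}
$$

*in probability. If $\sum_n\tau_n<\infty$, all these limits hold almost surely.*

PROOF. Let $L$ be the projection matrix which maps $y$ to the fitted values. Propositions 1 and 2 give

$$
|Le|^2=S^\top\Gamma^{-1}S=v_m+o(R),\qquad|Lb|^2=T^\top\Gamma^{-1}T=o(R).
$$

Since $Ly-\psi=Le-(b-Lb)$ is an orthogonal decomposition,

$$
A_n(m)=|Le|^2+|b|^2-|Lb|^2=R+o(R).
$$

Similarly,

$$
I_n(m)=n\|b_m\|_\mu^2+|\Gamma^{-1}(S+T)|^2=R+o(R).
$$

The residual vector $r=y-Ly$ satisfies

$$
|r|^2=|b+e|^2-|L(b+e)|^2=|e|^2+n\|b_m\|_\mu^2-v_m+o(R).
$$

Uniformly in $i$, we have $L_{ii}=(1+o(1))\Phi_m(X_i)/n=o(1)$. The deletion formula for least squares therefore gives

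$$
CV_n(m)=\sum_i\frac{r_i^2}{(1-L_{ii})^2}=|r|^2+(2+o(1))\sum_iL_{ii}r_i^2 .
$$

By Proposition 2, $\sum L_{ii}e_i^2=v_m+o(R)$. Moreover $\sum L_{ii}(r_i-e_i)^2\le A_n(m)\max_iL_{ii}=o(R)$. Hence $\sum L_{ii}r_i^2=v_m+o(R)$, and $CV_n(m)=|e|^2+R+o(R)$. As $|e|^2$ does not depend on $m$, (4.1) follows.

For fixed $\varepsilon$, every exceptional probability in the proofs of Propositions 1 and 2 is $O(\tau_n+n^{-2})$, and the ergodic limits used there hold almost surely. The last assertion follows from the Borel–Cantelli lemma. □

Let $\mathcal V(\delta)$ be the set of probability laws $h\pi$ on $E$ such that $h$ does not depend on the response and $\|h-1\|\le\delta$. These laws keep the kernel $Q$ and perturb the design density slightly.

THEOREM 2. *Assume* (A1), (A5) *and* (A6). *For each $\eta>0$ there are a constant $C$, numbers $\delta_n\to0$ and events $\Omega_n$ such that, for large $n$, $\mathrm P(\Omega_n)\ge1-\eta$ and every symmetric $B\subset E^n$ satisfies*

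$$
\mathrm P\big(\{(W_1,\dots,W_n)\in B\}\cap\Omega_n\big)\le e^{C\kappa_n}\sup_{\pi'\in\mathcal V(\delta_n)}\pi'^{\otimes n}(B)\le e^{C\kappa_n}\sup_{\mathbf x}Q_{\mathbf x}(B). \tag{4.2}
$$

PROOF. Delete $\partial$ from $E$ if $\pi\{\partial\}=0$. By (A6), the conditional $\pi$-density of $W_i$ given $\mathcal F_{i-1}$ equals $f_i(x)/f(x)$ on $\Delta\times\mathbb R$. At $\partial$ it is at most $1/\pi\{\partial\}$.

Conditioning on the smaller $\sigma$-field generated by $(W_j)_{j<i}$ replaces $f_i$ by its conditional expectation. By Jensen's inequality, the Hölder norm of the latter is still integrable.

Let $\mathcal K$ consist of the functions which equal $u(x)/f(x)$ on $\Delta\times\mathbb R$, with $\|u\|_{(\beta)}\le\min_\Delta f$, and are bounded by one at $\partial$. A Hölder ball has sup-norm entropy $O(\varepsilon^{-d/\beta})$ [15]. So Proposition 3 applies with $\alpha=d/\beta$ and gives the first inequality. The second follows by conditioning on the design under $\pi'^{\otimes n}$. □

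REMARKS. 1. If $\|\Psi\|_{(s)}<\infty$ for some $s\le q+1$, then $\|b_m\|_\mu\le Cm^{-s}$. Theorem 1 then gives

$$
\|\Psi_{n,\hat m}-\Psi\|_\mu^2=O_{\mathrm P}\big(n^{-2s/(2s+d)}\big).
$$

This is the optimal rate for independent data, and it is reached without knowledge of $s$.

2. If $q=0$ and $\Psi$ is continuously differentiable and not constant, then as $m\to\infty$

$$
\|b_m\|_\mu^2\sim\frac1{12m^2}\int_\Delta|\nabla\Psi|^2f,\qquad v_m\sim m^d\int_\Delta\mathrm E(e_1^2\mid X_1=x)\,dx .
$$

So $\min_mR_n(m)$ has exact order $n^{d/(d+2)}$, and (4.1) identifies the constant. The almost sure conclusion holds when $\gamma>2+6/d$.

3. These rates are compatible with the absence of a rate in the ergodic theorem. The slowly vanishing quantity $\theta_n$ enters as a relative error in the risk. It is not added to the risk.

4. In Theorem 2 the event $\Omega_n$ does not depend on $B$, and no regularity of $B$ is required. Suppose that a bound on a symmetric statistic holds with probability $1-e^{-t}$ for every fixed design. Taking $t$ to be a large multiple of $\kappa_n$, it holds with high probability for the ergodic sample. The statistic may be nonlinear and discontinuous.

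5. As in [17], designs without conditional densities are not covered. Assumption (A6) is stronger than the martingale difference condition, and Theorem 1 does not use it.

## 5. Generalisation to design dependent smoothers

A *linear smoother* produces fitted values $Ly$, where the matrix $L$ is a measurable function of the design points in $\Delta$. We require that permuting these points permutes the rows and columns of $L$ accordingly. Put

$$
A_n(L)=|Ly-\psi|^2,\qquad CV_n(L)=\sum_i\frac{(y-Ly)_i^2}{(1-L_{ii})^2}.
$$

Let $\mathcal L_n$ be a prescribed family of at most $e^{\kappa_n}$ smoothers, and let $\hat L$ minimize $CV_n$ over it. We assume that, for some $\rho_n\to0$, with probability tending to one all members of $\mathcal L_n$ satisfy

$$
\|L\|_{\rm op}\le C,\qquad\max_i|L_{ii}|\le\rho_n,\qquad\sum_iL_{ii}^2\le\rho_n\sum_{i,j}L_{ij}^2 . \tag{5.1}
$$

Every orthogonal projection with diagonal entries at most $\rho_n$ satisfies (5.1). This includes cell averages over any partition built from the design whose nonempty cells contain at least $1/\rho_n$ points. It also holds for nearest neighbour and window averages over at least $1/\rho_n$ points, provided the column sums of $L$ are bounded.

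THEOREM 3. *Assume* (A1), (A5)–(A7) *and* (5.1). *Then, for every $\varepsilon>0$,*

$$
A_n(\hat L)\le(1+\varepsilon)\min_{L\in\mathcal L_n}A_n(L)+O_{\mathrm P}(\kappa_n).
$$

*In particular, cross-validation is asymptotically optimal whenever $\min_LA_n(L)/\kappa_n\to\infty$ in probability.*

PROOF. We first argue under a fixed design law $Q_{\mathbf x}$, in the manner of [19], for a matrix $L$ satisfying (5.1). Let $D$ be the diagonal part of $L$, and put $\tilde L=(\mathrm{Id}-D)^{-1}(L-D)$. This matrix has zero diagonal and bounded operator norm.

Set $a=L\psi-\psi$ and $\tilde a=\tilde L\psi-\psi=(\mathrm{Id}-D)^{-1}a$. Then $CV_n(L)=|y-\tilde Ly|^2$, and

$$
A_n(L)=|a|^2+2\langle L^\top a,e\rangle+\langle e,L^\top Le\rangle,
$$

$$
CV_n(L)-|e|^2=|\tilde a|^2+2\langle\tilde L^\top\tilde a-\tilde a,e\rangle+\langle e,(\tilde L^\top\tilde L-2\tilde L)e\rangle .
$$

The first expression has mean $R(L)=|a|^2+\sum_{i,j}L_{ij}^2\sigma^2(x_j)$. By (5.1) and (A7), the second has mean $(1+O(\rho_n))R(L)$.

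For independent centred errors satisfying (A7), the Hoeffding and Hanson–Wright inequalities [22] give, each with probability at least $1-2e^{-t}$,

$$
|\langle w,e\rangle|\le C|w|\sqrt t,\qquad|\langle e,Me\rangle-\mathrm E\langle e,Me\rangle|\le C\big(\|M\|_{\rm HS}\sqrt t+\|M\|_{\rm op}t\big).
$$

The vectors and matrices above have Euclidean or Hilbert–Schmidt norm at most $CR(L)^{1/2}$, and the matrices have bounded operator norm. Hence, for $0<\varepsilon'<1$ and large $n$,

$$
|A_n(L)-R(L)|+\big|CV_n(L)-|e|^2-R(L)\big|\le\varepsilon'R(L)+C_{\varepsilon'}t \tag{5.2}
$$

outside a set of $Q_{\mathbf x}$-probability at most $8e^{-t}$.

Let $B$ be the event that some member of $\mathcal L_n$ satisfies (5.1) but violates (5.2). It is symmetric, and $\sup_{\mathbf x}Q_{\mathbf x}(B)\le8e^{\kappa_n-t}$. Given $\eta$, take $t=(C+2)\kappa_n$ with $C$ from Theorem 2. The ergodic sample then belongs to $B$ with probability at most $\eta+o(1)$.

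When (5.2) holds throughout $\mathcal L_n$, the inequality $CV_n(\hat L)\le CV_n(L)$ gives, for all $L\in\mathcal L_n$,

$$
A_n(\hat L)\le\Big(\frac{1+\varepsilon'}{1-\varepsilon'}\Big)^2A_n(L)+C'_{\varepsilon'}t .
$$

Since $\varepsilon'$ and $\eta$ are arbitrary, the theorem follows. □

For independent data and a family of bounded size, the remainder in Theorem 3 would be $O_{\mathrm P}(1)$. The next theorem shows that the larger remainder is a real effect of feedback.

THEOREM 4. *Let $\beta>0$ and $1\le k_n=o(\kappa_n)$. There is a sequence $(X_i,e_i)$ in $\Delta\times\{-1,1\}$ such that, for every Lipschitz $\Psi$, the pairs $(X_i,\Psi(X_i)+e_i)$ satisfy* (A1)–(A3) *and* (A5)–(A7), *and the following hold.*

(i) *Neither bound on the probability in* (4.2) *holds with $k_n$ in place of $\kappa_n$.*

(ii) *For $\Psi=0$ and a family of two partitioning estimates, Theorem 3 fails with $k_n$ in place of $\kappa_n$.*

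(iii) *Suppose that $\beta<1$, $q=0$ and $\Psi$ is not constant. One partition, depending only on the design, can be added to the cubic partitions so that $A_n(\hat L)/\min_{m\in\mathcal M_n}A_n(m)\to\infty$ in probability along a subsequence.*

The proof is in Appendix II. In the setting of Remark 2, Theorems 1 and 3 exclude the behaviour in (iii) when $\beta>1$, since then $\kappa_n=o(n^{d/(d+2)})$. We do not settle asymptotic optimality at $\beta=1$.

## 6. Application to prediction for Markov processes

Let $(\zeta_i)$ be a real stationary ergodic Markov process of order $d$, with a bounded continuous transition density $p(t\mid x)$. Take $X_i=(\zeta_{i-d+1},\dots,\zeta_i)$ and $Y_i=\zeta_{i+1}$. Then $\Psi(X_N)$ is the conditional mean of $\zeta_{N+1}$ given the past. With $n=N-d-1$, define the predictor $\hat\zeta_{N+1}=\Psi_{n,\hat m}(X_N)$.

COROLLARY 1. *Suppose that $f>0$ on $\Delta$, that* (A4) *holds, and that $\sup_{x\in\Delta}\int|t|^\gamma p(t\mid x)\,dt<\infty$ for some $\gamma>2$. Then* (4.1) *holds. If also $\|\Psi\|_{(s)}<\infty$ with $s\le q+1$, then*

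$$
\big|\hat\zeta_{N+1}-\Psi(X_N)\big|\,I\{X_N\in\Delta\}=O_{\mathrm P}\big(N^{-s/(2s+d)}\big).
$$

PROOF. Given $\mathcal F_{i-d-1}$, the density of $X_i$ is a product of $d$ transition densities. It is continuous and uniformly bounded, so Mourier's theorem gives (A2) with $\ell=d+1$. The Markov property and the moment condition give (A3). Hence Theorem 1 applies.

The conditional mean, given $\mathcal F_n$, of the square of the left-hand side is

$$
\int_\Delta(\Psi_{n,\hat m}-\Psi)^2f_N\le CI_n(\hat m)/n .
$$

Remark 1 completes the proof. □

## Appendix I

The proof of Proposition 3 rests on the following lemma. A random function with index $i$ is called *predictable* if it is a measurable function of its argument and of $(W_j)_{j<i}$.

LEMMA 1. *Let $H_1,\dots,H_n$ be positive predictable functions on $E$, and put*

$$
\Lambda=\prod_{j=1}^n\Big[H_j(W_j)\exp\Big(\sum_{i=1}^j\frac{g_i(W_j)}{H_i(W_j)}\Big)\Big].
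$$

*For every nonrandom probability density $h$, every $K$ and every symmetric $B$,*

$$
\mathrm P\Big\{(W_1,\dots,W_n)\in B,\ \Lambda\le e^K\prod_{j=1}^nnh(W_j)\Big\}\le e^K(h\pi)^{\otimes n}(B).
$$

PROOF. Condition on $(W_j)_{j\le0}$. Then $g_i$ and $H_i$ depend on $z_1,\dots,z_{i-1}$, and the sample has density $p(z)=\prod_ig_i(z_i)$ with respect to $\pi^{\otimes n}$. With the convention $0/0=0$, put

$$
w_i=\frac{g_i}{H_i},\qquad s_i=\sum_{j\ge i}w_i(z_j),\qquad\omega(z)=\prod_{i=1}^n\frac{w_i(z_i)}{s_i}.
$$

Suppose that $n$ given labelled points are drawn without replacement, the $i$th draw using the weights $w_i$ computed from the earlier draws. Then $\omega(z)$ is the probability of drawing them in the order $z_1,\dots,z_n$. So the sum of $\omega$ over the $n!$ permutations of $z$ is at most one. By symmetry,

$$
\int_B\omega(z)\prod_jh(z_j)\,d\pi^{\otimes n}\le\frac1{n!}(h\pi)^{\otimes n}(B).
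$$

Since $s\le e^{s-1}$,

$$
p(z)=\omega(z)\prod_iH_i(z_i)s_i\le\omega(z)e^{-n}\Lambda(z).
$$

Integrate this over the event in the statement, and use $n^ne^{-n}\le n!$. □

PROOF OF PROPOSITION 3. We would like to take $H_i=\sum_{j=i}^ng_j$, but this sum is not predictable. Instead we guess it from a finite net, and renew the guess each time the number of remaining observations is halved. A union bound over the guesses finishes the argument.

*Step 1: blocks and nets.* Let $M\ge1$ and $r_*\ge2$ be constants to be chosen, and let $n>2r_*$. Put $r_k=\lceil n/2^k\rceil$, and let $N$ be the first index with $r_N\le2r_*$. Then $r_N>r_*$. For $0\le k\le N$, set

$$
t_k=n-r_k,\qquad a_k=\frac1{r_k}\sum_{t_k<i\le n}g_i,\qquad\varepsilon_k=r_k^{-1/(2+\alpha)} .
$$

For $k<N$, block $k$ is $\{t_k<i\le t_{k+1}\}$. Block $N$ is $\{t_N<i\le n\}$. Let $\Omega_n'$ be the event that $\|a_0-1\|\le\delta_n'$ and

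$$
\sum_{t_k<i\le n}M_i\le Mr_k,\qquad\|a_k-1\|\le\tfrac14\qquad(0\le k\le N).
$$

The span of $\mathcal K$ is separable in the sup-norm. Apply the maximal ergodic inequality and Mourier's theorem to the sequence read backwards from time $n$. By stationarity, we can choose $M$, $r_*$ and $\delta_n'\to0$ so that $\mathrm P(\Omega_n')\ge1-\eta/2$ for large $n$. Enlarging $r_*$, we may assume $\varepsilon_k\le1/8$ for all $k\le N$.

On $\Omega_n'$, each $a_k$ belongs to the set $\mathcal D$ of probability densities in $M\mathcal K$ within distance $1/4$ of $1$. Choose an $\varepsilon_k$-net $\mathcal N_k\subset\mathcal D$ of $\mathcal D$ with

$$
\log|\mathcal N_k|\le C\varepsilon_k^{-\alpha}=Cr_k\varepsilon_k^2 .
$$

Write $\kappa=n^{\alpha/(2+\alpha)}$. Summing a geometric series, we get

$$
\sum_kr_k\varepsilon_k^2\le C\kappa,\qquad\sum_k\log|\mathcal N_k|\le C\kappa. \tag{AI.1}
$$

A *guess* is a nonrandom sequence $(h_0,\dots,h_N)$ with $h_k\in\mathcal N_k$. It is *correct* if $\|h_k-a_k\|\le\varepsilon_k$ for all $k$. On $\Omega_n'$ some guess is correct.

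*Step 2: the predictable functions.* Fix a guess. In block $N$ put $H_i=1$. In block $k<N$ put

$$
H_i=\max\Big(r_kh_k-\sum_{t_k<j<i}g_j,\ \frac{r_k}4\Big).
$$

For $k<N$, also define

$$
u_k=\frac1{r_{k+1}}\Big(r_kh_k-\sum_{t_k<j\le t_{k+1}}g_j\Big)=a_{k+1}+\frac{r_k}{r_{k+1}}(h_k-a_k).
$$

The first expression shows that $u_k$ is determined by $(W_j)_{j\le t_{k+1}}$ and that $\int u_k\,d\pi=1$.

Suppose now that $\Omega_n'$ occurs and that the guess is correct. Since $r_k\le2r_{k+1}$,

$$
\|u_k-a_{k+1}\|\le2\varepsilon_k,\qquad\|u_k-h_{k+1}\|\le4\varepsilon_k,\qquad u_k\ge\tfrac12. \tag{AI.2}
$$

The first term in the maximum defining $H_i$ is therefore at least $g_i+r_{k+1}u_k\ge g_i+r_k/4$, so it equals $H_i$. The inequality $g_i/H_i\le\log\big(H_i/(H_i-g_i)\big)$ now telescopes. For $k<N$ and $j$ in block $k$, it gives

$$
\sum_{t_k<i\le t_{k+1}}\frac{g_i}{H_i}\le\log\frac{r_kh_k}{r_{k+1}u_k},\qquad\sum_{t_k<i<j}\frac{g_i}{H_i}\le\log\frac{r_kh_k}{H_j}.
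$$

For $j$ in block $l<N$ we also have $g_j/H_j\le4M_j/r_l$. Hence, pointwise on $E$,

$$
H_j\exp\Big(\sum_{i\le j}\frac{g_i}{H_i}\Big)\le e^{4M_j/r_l}\,r_lh_l\prod_{k<l}\frac{r_kh_k}{r_{k+1}u_k}=e^{4M_j/r_l}\,nh_0\prod_{k<l}\frac{h_{k+1}}{u_k}.
$$

For $j$ in block $N$, the same bound holds with $l=N$ and with $e^{2Mr_*}$ as the exponential factor, because $r_Nh_N\ge1$. Evaluating at $W_j$ and multiplying over $j$, we obtain

$$
\Lambda\le e^{4MN+4Mr_*^2}\prod_{j=1}^nnh_0(W_j)\ \prod_{k<N}\ \prod_{t_{k+1}<j\le n}\frac{h_{k+1}}{u_k}(W_j). \tag{AI.3}
$$

*Step 3: the cost of renewing the guess.* For any guess, correct or not, put

$$
\lambda_k=\frac{h_{k+1}}{\max(u_k,1/2)},\qquad\Xi_k=\prod_{t_{k+1}<j\le n}\frac{\lambda_k(W_j)}{\int\lambda_kg_j\,d\pi}.
$$

The function $\lambda_k$ is known at time $t_{k+1}$, so $\mathrm E\,\Xi_k=1$. Moreover, $\Xi_k$ depends on the guess only through $(h_k,h_{k+1})$.

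Let $\Omega_n$ be the part of $\Omega_n'$ on which $\Xi_k\le n|\mathcal N_k||\mathcal N_{k+1}|$ for all $k<N$ and all such pairs. By Markov's inequality, $\mathrm P(\Omega_n)\ge\mathrm P(\Omega_n')-N/n\ge1-\eta$ for large $n$.

On $\Omega_n$, a correct guess has $\lambda_k=h_{k+1}/u_k$. The functions $h_{k+1}$, $a_{k+1}$ and $u_k$ all have integral one. Using $\log x\le x-1$ and (AI.2), we find

$$
\begin{aligned}
\sum_{t_{k+1}<j\le n}\log\int\lambda_kg_j\,d\pi&\le r_{k+1}\Big(\int\frac{h_{k+1}a_{k+1}}{u_k}\,d\pi-1\Big)\\
&=r_{k+1}\int\frac{(h_{k+1}-u_k)(a_{k+1}-u_k)}{u_k}\,d\pi\le16r_k\varepsilon_k^2 .
\end{aligned}
$$

Combine this with the bound on $\Xi_k$, (AI.1), (AI.3) and $N=O(\log n)$. On $\Omega_n$, every correct guess satisfies

$$
\Lambda\le e^{C\kappa}\prod_{j=1}^nnh_0(W_j),\qquad\|h_0-1\|\le\delta_n:=\delta_n'+\varepsilon_0 .
$$

Apply Lemma 1 with $h=h_0$ to each guess for which $\|h_0-1\|\le\delta_n$. By (AI.1) there are at most $e^{C\kappa}$ guesses. Adding the resulting bounds proves the proposition. □

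## Appendix II

PROOF OF THEOREM 4. We construct a process whose design records, in one set of cubes, the sums of the recent errors in another. If $\beta<1$, we may enlarge $k_n$ and assume that $k_n\ge n^{d/(d+2)}$.

*Step 1: the process.* For $j\ge1$, the cubes $D_j=[2^{-j},2^{1-j}]\times[0,2^{-j}]^{d-1}$ have disjoint interiors. Let $m_j>2^j$ be a power of two. Divide $D_j$ into $2J_j$ cubes of side $1/m_j$, and group them into $J_j$ pairs $(C_a,C_a')$. We say that these indices $a$ have level $j$. Put

$$
n_j=\lceil j^4m_j^{2\beta+d}\rceil,\qquad\nu_j=n_jm_j^{-d}.
$$

For fixed $j$, the ratio $J_j/\kappa_{n_j}$ has a positive limit as $m_j\to\infty$. So we can choose $m_j$ increasing fast enough that

$$
J_j\ge jk_{n_j},\qquad\nu_j\ge(\log n_j)^3. \tag{AII.1}
$$

Let $\varphi\ne0$ be a smooth function supported inside the unit cube, with $\int\varphi=0$ and $\|\varphi\|\le1/2$. Let $\varphi_a$ be its copy on $C_a'$, obtained by translating and dilating the argument.

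Take independent uniform points $V_i$ of $\Delta$ and independent symmetric signs $e_i$. For $a$ of level $j$, set

$$
S_{i,a}=\nu_j^{-1/2}\sum_{l=i-n_j}^{i-1}e_lI\{V_l\in C_a\},
$$

and let $\sigma_{i,a}$ be $S_{i,a}/j$ truncated to $[-1,1]$. Define

$$
f_i=1+\sum_{j\ge1}m_j^{-\beta}\sum_{a\text{ of level }j}\sigma_{i,a}\varphi_a .
$$

The supports are disjoint. Hence $f_i$ is a probability density with $1/2\le f_i\le3/2$ and $\|f_i\|_{(\beta)}\le C$. It equals one on the union $\mathcal C$ of all the $C_a$.

If $V_i\in\mathcal C$, put $X_i=V_i$. Otherwise, use a fresh independent uniform variable to draw $X_i$ from the density proportional to $f_i$ on $\Delta\setminus\mathcal C$.

The sequence $(X_i,e_i)$ is a stationary function of an independent identically distributed sequence, so it is ergodic. Since $X_l\in C_a$ exactly when $V_l\in C_a$, the function $f_i$ is $\mathcal F_{i-1}$-measurable. It is the conditional density of $X_i$, and $\mathrm Ef_i=1$ by symmetry of the signs. Also, $e_i$ is independent of $\mathcal G_i$. Thus (A1)–(A3) and (A5)–(A7) hold.

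*Step 2: the design reveals the errors.* From now on $n=n_j$, and we write $m,J,\nu$ for $m_j,J_j,\nu_j$. The index $a$ has level $j$, and $j\to\infty$. Put

$$
U_a=\frac{jm^{\beta+d}}{n\int\varphi^2}\sum_{i=1}^n\varphi_a(X_i),\qquad S_a=\nu^{-1/2}\sum_{i=1}^ne_iI\{X_i\in C_a\}.
$$

We have $\mathrm E(\varphi_a(X_i)\mid\mathcal F_{i-1})=m^{-\beta-d}\sigma_{i,a}\int\varphi^2$. The martingale part of $\sum\varphi_a(X_i)$ has variance at most $\nu$, so it contributes $O(1/j)$ to $U_a$ in $L^2$. Since $\mathrm ES_{i,a}^2=1$, we also have $\mathrm E|j\sigma_{i,a}-S_{i,a}|\le1/j$. Therefore $\mathrm E|U_a-\bar S_a|\le C/j$, where

$$
\bar S_a=\frac1n\sum_{i=1}^nS_{i,a}=\nu^{-1/2}\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)e_lI\{V_l\in C_a\}.
$$

By Lindeberg's theorem, $(S_a,\bar S_a)$ converges in law to a centred Gaussian pair $(\xi,\xi')$ with variances $1$ and $2/3$ and covariance $1/2$. For two different indices, the joint limit consists of two independent copies of this pair. The same limits hold for $(S_a,U_a)$, uniformly in the indices.

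The fourth moments of $S_a$ are bounded. Hence the variables $S_aI\{U_a>0\}$ have means tending to $c_0=\mathrm E(\xi I\{\xi'>0\})>0$, and pairwise covariances tending to zero. It follows that

$$
\frac1J\sum_aS_aI\{U_a>0\}\longrightarrow c_0\quad\text{in probability.}
$$

Let $G$ be the union of the $C_a$ with $U_a>0$. It depends only on the unordered design. The number $N_G$ of design points in $G$ is at most a binomial variable with mean $J\nu$. Thus, for some $c_1>0$, with probability tending to one,

$$
\Big(\sum_{i=1}^ne_iI\{X_i\in G\}\Big)^2>c_1JN_G. \tag{AII.2}
$$

The event (AII.2) is symmetric. Under any fixed design law, Hoeffding's inequality bounds its probability by $2e^{-c_1J/2}$. Since $J/k_n\to\infty$ by (AII.1), assertion (i) follows.

*Step 3: failure of cross-validation.* For (ii), let $m_0=1$. For (iii), let $m_0$ be a power of two of order $n^{1/(d+2)}$. In both cases $m_0^d=o(J)$, so $m_0$ divides $m$ for large $j$. The vector $b=(b_{m_0}(X_i))$, with $q=0$, satisfies

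$$
|b|^2\le Cm_0^d,\qquad\langle b,e\rangle=O_{\mathrm P}(m_0^{d/2}).
$$

Refine the cubic partition of side $1/m_0$ by $\{G,\Delta\setminus G\}$, and let $L^*$ be the matrix of cell averages. For sample sizes outside the subsequence, take $G=\emptyset$. There are at most $2m_0^d$ cells, each a union of cubes of side $1/m$. By (3.1) and (AII.1), with probability tending to one each contains at least $\nu/2$ design points. Hence (5.1) holds.

As the responses are bounded, $CV_n(L^*)\le|y-L^*y|^2+Cm_0^d$. The range of $L^*$ contains $\psi-b$ and the indicator vector $1_G$. Therefore

$$
|y-L^*y|^2\le|b+e|^2-\frac{\langle b+e,1_G\rangle^2}{N_G},\qquad A_n(L^*)\ge|L^*e|^2\ge\frac{\langle e,1_G\rangle^2}{N_G}.
$$

Now use (AII.2) and $|\langle b,1_G\rangle|\le|b|N_G^{1/2}$. With probability tending to one,

$$
CV_n(L^*)\le|e|^2-c_1J/2,\qquad A_n(L^*)\ge c_1J. \tag{AII.3}
$$

For (ii), let the other smoother be the overall mean. It has $CV_n-|e|^2=O_{\mathrm P}(1)$ and $A_n=O_{\mathrm P}(1)$. By (AII.3), cross-validation selects $L^*$ with probability tending to one, and $A_n(L^*)/k_n\to\infty$.

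For (iii), assumption (A4) holds because $\Psi$ is continuous and not constant. By Theorem 1, with probability tending to one every cubic partition indexed by $\mathcal M_n$ has $CV_n>|e|^2$. So $L^*$ is again selected. The best cubic partition has loss $O_{\mathrm P}(n^{d/(d+2)})=o_{\mathrm P}(J)$, and (iii) follows from (AII.3). □
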